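# WISP: Domain-Invariant Hyperspherical Features in Polynomial Time, for Wide Norm-Bounded Networks on Sub-Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A leading theory of out-of-distribution (OOD) generalization asks for features with low intra-class variation and high inter-class separation. It leaves open whether a network with these properties can be found efficiently. We answer this question for ReLU networks with bounded Frobenius norms and a clipped hyperspherical output, on arbitrary sub-Gaussian training distributions. Fix the depth, the norm bound, the number of classes and an accuracy ε, and let $E$ be the number of training domains. If the first layer has at least a sufficiently large constant times $\log E$ units, our algorithm WISP meets any feasible targets for variation, separation and worst-domain risk up to ε. It runs in time polynomial in $E$ and the input dimension, with a very large exponent that depends on the fixed parameters. For OOD-learnable problems, this gives an end-to-end guarantee on unseen domains. The width requirement is tight up to a constant factor: under Gap-ETH, there is a fixed accuracy at which no polynomial-time algorithm exists for width $\log_2E$.

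## 1 Introduction

A classifier trained on scans from a few hospitals will eventually be used in another one. A common strategy is to learn a representation whose distribution, within each class, is the same in every training domain. Ye et al. (2021) made this precise. For problems that are *learnable* in their sense, low variation across training domains and sufficient separation between classes control the error on unseen domains.

Bai et al. (2024) asked for an algorithm that attains these two properties, and proposed the hyperspherical prototype loss HYPO. They proved that variation is small if training brings the embeddings close to their class prototypes. This leaves two gaps. Training may fail to find such an embedding. When classes overlap, none may exist, even though an informative invariant feature does. We therefore study the underlying computational question.

> **RQ:** If some network of a given architecture has low variation and high separation, when can we find one in polynomial time?

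We show that, for norm-bounded ReLU networks on sub-Gaussian data, the answer depends on how the first-layer width compares with the logarithm of the number of domains.

**Algorithmic contribution.** We present WISP (**W**ide **I**nvariant **S**pherical features in **P**olynomial time). For fixed depth, norm bound, number of classes and accuracy, it solves the problem once the first layer has $\kappa\log E$ units, where κ is a constant (Theorem 5.1). The other widths and the embedding dimension are arbitrary, and the returned network respects the given architecture and norm bound. The class-conditional distributions are unknown and may overlap. We assume no causal model and no split into invariant and spurious coordinates. The exponent is far too large for practical use.

**Theoretical insight.** The logarithmic width is necessary. Under Gap-ETH, two-layer networks of width $\log_2E$ on $n$-dimensional inputs require time $(nE)^{\Omega(\log E)}$ at a fixed accuracy (Theorem 5.3). Thus a constant factor of overparameterization separates an intractable training problem from a tractable one.

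## 2 Problem Setup

There are $C\ge2$ equally likely classes and a set $\mathcal E_{\rm avail}\subset\mathcal E_{\rm all}$ of $E\ge2$ training domains. Let $X_{e,y}\in\mathbb R^n$, $n\ge2$, be an input of class $y$ in domain $e$. A *cell* is a pair $j=(e,y)$ with $e\in\mathcal E_{\rm avail}$, so there are $m=EC$ cells.

The learner can sample from each cell. Our only assumption on the data is that each $X_j$ is **sub-Gaussian**:
$$\mathbb P(|v^\top X_j|>t)\le2e^{-t^2/2}\qquad\text{for all unit }v\text{ and }t\ge0 .$$
Inputs need not be centered and may have norm of order $\sqrt n$. A different scale can be absorbed into the bound $B$ below.

**Definition 2.1 (Networks).** Fix a depth $L\ge2$, widths $p_1,\dots,p_L=d$, and $B\ge1$. Let σ be the ReLU and let $\Pi(z)=z/\max(1,\|z\|)$. The class $\mathcal H$ consists of the maps $h=\Pi\circ f$ with
$$f(x)=W_L\,\sigma(\cdots\sigma(W_1x)),\qquad \prod_l\|W_l\|_F\le B,$$
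where $W_l$ has $p_l$ rows.

The map Π is hyperspherical normalization, clipped near the origin. Let $\mu=(\mu_1,\dots,\mu_C)$ be unit prototypes. Let $\ell(\cdot,y)$ be an efficiently computable loss on logits, with values in $[0,1]$ and 1-Lipschitz in the sup norm. After rescaling, this covers HYPO's prototype cross-entropy and the ramp loss.

**Definition 2.2 (Criteria).** Write $\mathcal W_1$ for the Wasserstein-1 distance between laws. Over a set of domains, by default $\mathcal E_{\rm avail}$, the variation, separation, risk and norm defect are
$$\mathcal V=\max_{y}\sup_{e,e'}\mathcal W_1\big(h(X_{e,y}),h(X_{e',y})\big),\qquad 
\mathcal I=\frac1{C(C-1)}\sum_{y\ne y'}\inf_e\mathcal W_1\big(h(X_{e,y}),h(X_{e,y'})\big),$$
$$\mathcal R=\sup_e\frac1C\sum_y\mathbb E\,\ell\big((\mu_c^\top h(X_{e,y}))_c,y\big),\qquad 
\mathcal N=\sup_{e,y}\mathbb E\big[1-\|h(X_{e,y})\|\big].$$

The first two criteria are those of Ye et al. (2021). The last lets us require embeddings to lie on the sphere.

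**Definition 2.3 (Invariant training).** A *specification* consists of constraints $\mathcal V\le V_0$, $\mathcal I\ge I_0$, $\mathcal R\le R_0$ and $\mathcal N\le N_0$. An algorithm solves *invariant training with accuracy ε* if, with probability at least 2/3, it does one of the following:

- it returns $h\in\mathcal H$ and μ that meet every constraint up to an additive ε;
- it correctly declares that no pair meets the specification exactly.

We count real arithmetic operations and random draws, and treat eigendecomposition as a polynomial-time primitive.

## 3 Motivation of Algorithm Design

Finding a feasible network matters because of the following notion.

**Definition 3.1 (Ye et al., 2021; stated for $\mathcal H$ and $\mathcal W_1$).** A problem is *$(s,\delta_0)$-learnable* if every $h\in\mathcal H$ with $\mathcal I(h)\ge\delta_0$ satisfies $\mathcal V(h,\mathcal E_{\rm all})\le s(\mathcal V(h,\mathcal E_{\rm avail}))$. Here $s$ is increasing, $s(x)\ge x$, and $s(x)\to s(0)=0$ as $x\downarrow0$.

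Minimizing a pooled prototype loss does not suffice. Consider the two-bit version of Colored MNIST (Arjovsky et al., 2019). Given $y=\pm1$, the bits $x_1,x_2$ are independent. The first equals $y$ with probability 0.75. The second equals $y$ with probability 0.8 in one domain and 0.9 in the other. Among unit-norm features with $d=1$ and prototypes $\pm1$, the pooled loss is minimized by $x_2$, whose variation is 0.2. The feature $x_1$ has variation 0 and separation 1.

**Remarks.** Enforcing the constraints directly is a nonconvex problem. Sampling neurons shows that $O(\log E)$ first-layer units suffice for all domains at once. However, even a polynomial list of candidates for each unit would leave $n^{O(\log E)}$ networks to try.

> We search over *distributions* of neurons, using $O(\log(nE))$ guessed bits in total, and sample the first layer from the result.

## 4 Method

### 4.1 Search with a Referee

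The layers above the first can be compressed to constant width. What remains is to find a map
$$U_\nu(x)=\mathbb E_{(a,w)\sim\nu}\big[a\,\sigma(w^\top x)\big]\in\mathbb R^{d_0},\qquad \|a\|,\|w\|\le1,$$
with $d_0$ constant. Let $\nu^*$ describe a feasible network. A *referee* tests each proposal against the specification. Any violation involves at most $C^2$ cells. So, without knowing $\nu^*$, the referee can name a cell where the proposal differs from $U_{\nu^*}$ with constant probability.

### 4.2 Geometric Interpretation

WISP keeps a polynomial-size set of offsets and views each unknown weight as
$$w=\underbrace{b}_{\text{nearest offset}}+\underbrace{u^\top\alpha}_{\text{shared directions}}+\underbrace{z}_{\text{individual part}} .$$
It replaces $u$ and $z$ by Gaussians with learned covariances. For sub-Gaussian inputs, this replacement can change the law of the features for only two reasons (Lemma B.3).

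First, $w-b$ may correlate with a small computable subspace. We then improve the offsets, which can happen only a constant number of times. Second, a computable family of quadratic forms may detect an incorrect covariance. A random update then lowers an entropy potential of size $O(\log(nE))$. The same potential accounts for learning the proportions of the neuron types. Each update succeeds with constant probability, so polynomially many restarts suffice. Appendix A gives the algorithm.

## 5 Why Does Width Make Invariance Tractable?

**Theorem 5.1 (Polynomial-time invariant training).** For all $L,B,C$ and $\varepsilon\in(0,1)$ there is $\kappa=\kappa(L,B,C,\varepsilon)$ with the following property. If the cells are sub-Gaussian and $p_1\ge\kappa\log E$, then WISP solves invariant training with accuracy ε using $(nE)^\kappa$ samples and time. Its output uses at most $\kappa\log E$ units in the first layer and at most κ units in each other layer.

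**Implications.** The guarantee is relative to every network in $\mathcal H$, however wide, and requires no alignment with prototypes. If the specification is feasible with $N_0=0$, the exactly normalized output $h/\|h\|$ meets it up to $3\varepsilon$, because it differs from $h$ by $1-\|h\|$. Combining the theorem with learnability gives an end-to-end result.

**Corollary 5.2 (OOD guarantee).** In the setting of Theorem 5.1, let the problem be $(s,\delta_0)$-learnable. Suppose $h^*\in\mathcal H$ has $\mathcal V(h^*)\le v$ and $\mathcal I(h^*)\ge\delta_0+\varepsilon$, and let $\mu^*$ be any prototypes. Given $v$ and $\delta_0$, one can find in polynomial time, with probability at least 2/3, a pair $(h,\mu)$ with
$$\mathcal R(h,\mu;\mathcal E_{\rm all})\le\mathcal R(h^*,\mu^*;\mathcal E_{\rm avail})+s(v+\varepsilon)+2\varepsilon .$$

**Necessity of logarithmic width.** We use the randomized Gap Exponential Time Hypothesis, which is stated in Appendix C.

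**Theorem 5.3 (Hardness below the threshold).** Assume Gap-ETH, and let $L=2$, $B=4$, $C=2$, $d=1$. There are $\varepsilon_0,c>0$ such that invariant training on sub-Gaussian cells with accuracy $\varepsilon_0$ cannot be solved in time $(nE)^{cp_1}$. This holds when $p_1=\log_2E$, and also when $p_1$ is any sufficiently large constant.

## 6 Related Works

**Theory for OOD generalization.** Ye et al. (2021) and Bai et al. (2024) bound the error or variation of a given representation. Efficient methods with recovery guarantees are known for linear Gaussian models with invariant and spurious blocks (Chen et al., 2022; Wang et al., 2022). Gu et al. (2025) prove NP-hardness of finding invariant subsets of variables. Zhou et al. (2026) give a conditional barrier to recovering an invariant direction at limited sample sizes. We treat nonlinear networks without a generative model, at fixed additive accuracy.

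**Efficient training.** Proper agnostic learners are known for halfspaces and functions of a few halfspaces under Gaussian inputs (Diakonikolas et al., 2021; Tikhonov & Vasilyan, 2026). They reduce to a low-dimensional search and optimize a single average loss. Goel et al. (2021) study the complexity of training two-layer networks on inputs in the unit ball. That overparameterization can ease training is an established theme (Livni et al., 2014). To our knowledge, a threshold governed by the number of domains has not been identified before.

**Tools.** We use the convex domination theorem of van Handel (2025) and the martingale coupling of Hua et al. (2026), who also combine it with Caffarelli's theorem and Itô's formula. Sum-of-squares bounds on sub-Gaussian moments are due to Diakonikolas et al. (2024). Our updates are Hedge (Freund & Schapire, 1997) and matrix multiplicative weights (Tsuda et al., 2005; Arora & Kale, 2007). Neuron sampling is Maurey's argument (Barron, 1993), and its logarithmic form parallels sparse strategies in games (Lipton & Young, 1994). Low-rank compression follows Arora et al. (2018). The lower bound uses clause grouping, as in Chalermsook et al. (2017), and a weak form of the theorem of Friedgut et al. (2002).

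## 7 Conclusion

For norm-bounded ReLU networks on sub-Gaussian data, with depth, norm bound, classes and accuracy fixed, feasible variation and separation targets can be met in polynomial time at width $\kappa\log E$. Under Gap-ETH, this width cannot be lowered to $\log_2E$. We have not optimized κ. It remains open whether gradient descent benefits from the same threshold.

## A Pseudo Algorithm

This is the search routine. The proof of Theorem 5.1 supplies its referee and the upper layers. Given an accuracy δ, the constants $q,\omega,H,\zeta,\tau$ are fixed in the proof of Lemma B.5. Put $\lambda=\zeta/\log(2m)$ and $D=\lceil32\delta^{-2}\log(4m)\rceil$.

**States and tests.** For a symmetric matrix Θ, let $\Sigma(\Theta)=e^\Theta/(1+\operatorname{tr}e^\Theta)$. Let $P(\Theta)$ project onto its eigenvectors with eigenvalue at least λ. A finite family of symmetric matrices is *admissible* if $\sum_iA_i^2\preceq I$. Its *random test* is $\operatorname{clip}(\frac{\zeta^2}{8}\sum_ig_iA_i)$, where the $g_i$ are independent standard Gaussians and clip truncates eigenvalues to $[-1,1]$.

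**Types.** Let $\mathcal A$ be a $\delta/2$-net of the unit ball of $\mathbb R^{d_0}$. Let $\mathcal Z$ be the set of points of $(\sqrt\omega\,\mathbb Z)^H$ with norm at most $\sqrt H$. The routine maintains:

- a finite set $\mathcal B$ of offsets in the unit ball of $\mathbb R^n$;
- a shared state $\Theta_0$, acting on $\mathbb R^{H\times n}$;
- a list of *types* $t$, each carrying $(a_t,b_t,\alpha_t)\in\mathcal A\times\mathcal B\times\mathcal Z$ and a state $\Theta_t$ acting on $\mathbb R^n$;
- a probability vector π on the types.

Write $\Sigma_0,P_0,\Sigma_t,P_t$ for the matrices associated with these states. Given $\xi_0\in\mathbb R^{H\times n}$, a *neuron of type $t$* is
$$\big(a_t,\ \Pi(b_t+\xi_0^\top\alpha_t+\xi)\big),\qquad\xi\sim N(0,\Sigma_t).$$

The *query* of a tuple $(t_1,\dots,t_q)$ is the pair $(\mathbf b,\Sigma)$. Here $\mathbf b$ has rows $b_{t_k}$, and Σ is the covariance of the matrix with rows $\xi_0^\top\alpha_{t_k}+\xi_k$, for independent $\xi_0\sim N(0,\Sigma_0)$ and $\xi_k\sim N(0,\Sigma_{t_k})$.

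To *split along* $(T_t)$ is to replace each type by three copies, with states $\Theta_t$ and $\Theta_t\pm\tau T_t$. Each copy receives a third of the weight.

**Algorithm 1.** Start with $\mathcal B=\{0\}$ and perform $\lceil2/\zeta^2\rceil$ phases. A phase consists of $(n|\mathcal B|)^{O(1)}$ independent runs. Each run starts with one type for each element of $\mathcal A\times\mathcal B\times\mathcal Z$, all states zero, and π uniform. It then performs $O(\log(n|\mathcal B|))$ rounds:

1. Record the range of every $P_t$. Record the span of the rows of all matrices in the range of $P_0$.
2. Draw $\xi_0\sim N(0,\Sigma_0)$ and $D$ neurons $(a_k,w_k)$ with independent types from π. Submit $\hat U(x)=\frac1D\sum_ka_k\sigma(w_k^\top x)$. Stop if the referee accepts. Otherwise it names a cell $j$.
3. Apply Lemma B.3 to $X_j$ and all queries with $\operatorname{tr}\Sigma\le2q$. Record the returned subspaces, and let $(A_i)$ be the returned family.
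4. Make one of five moves, chosen uniformly:
   - **(a)** Subtract $\tau P_0$ from $\Theta_0$.
   - **(b)** Split along $(P_t)$.
   - **(c)** Draw $x\sim X_j$, a uniform signed coordinate vector $v\in\mathbb R^{d_0}$, and a neuron $(a_t,w_t)$ of each type, using the same $\xi_0$. Set $g(t)=\operatorname{clip}(\zeta\,v^\top a_t\,\sigma(w_t^\top x))$ and reweight $\pi\propto\pi e^{\tau g}$.
   - **(d)** Add to $\Theta_0$ the matrix $\tau T$, where $T$ is a random test of the admissible family $\frac1{2H}(e_ke_l^\top+e_le_k^\top)\otimes A_i$, indexed by $i$ and $k,l\le H$.
   - **(e)** Split all types along one common random test of $(A_i)$.

At the end of a phase, add to $\mathcal B$ all points $\Pi(b+x)$, where $b\in\mathcal B$ and $x$ ranges over a $\zeta/2$-net of the unit ball of each recorded subspace.

## B Theoretical Analysis

**Notations.** We write $\langle A,A'\rangle=\operatorname{tr}(AA')$ for symmetric matrices, and $G$ for a standard Gaussian vector. A sub-Gaussian $X$ satisfies $\mathbb E(v^\top X)^2\le4\|v\|^2$. Constants never depend on $n$, $m$ or the widths.

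Let $e_N(x)=\sum_{k\le N}(\mathrm ix)^k/k!$. A *pseudo-expectation* of degree $2N$ on the ball of radius ρ is a linear functional $\tilde{\mathbb E}$ on polynomials in $r\in\mathbb R^n$ of degree at most $2N$, such that
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}p^2\ge0,\qquad\tilde{\mathbb E}[(\rho^2-\|r\|^2)p^2]\ge0$$
whenever the degrees permit. Evaluation at a point of the ball is an example. Pseudo-expectations satisfy Cauchy–Schwarz and $\tilde{\mathbb E}\|r\|^{2k}\le\rho^{2k}$ for $k\le N$. Hence, for any tensor $T$ of order $k\le N$,
$$|\tilde{\mathbb E}\langle T,r^{\otimes k}\rangle|\le\rho^k\|T\|_F.\tag{1}$$

### B.1 Comparing Projections of Sub-Gaussian Data

**Lemma B.1.** There is a universal $K\ge1$ with the following property. Let $X''$ be the conditional expectation of a centered sub-Gaussian vector with respect to a finite σ-field. For each value $x$ of $X''$ there is a $K$-Lipschitz map $\psi_x$ with $\mathbb E\psi_x(G)=x$, such that $\psi_{X''}(G)\sim N(0,K^2I)$ when $G$ is independent of $X''$.

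*Proof.* By van Handel (2025, Theorem 1.1), every centered sub-Gaussian vector is dominated in convex order by $KG/2$, for a universal $K$. By Jensen's inequality, so is $X''$.

Hua et al. (2026, Proposition 3.3) show that a finitely supported vector dominated by $G/2$ has a martingale coupling with $G$ whose conditional laws have log-concave densities relative to the Gaussian measure. By Caffarelli (2000), each such law is a 1-Lipschitz image of $G$. Apply these results to $X''/K$ and rescale. ∎

It is essential in the next lemma that one family $(A_i)$ serves all $b$ and Σ.

**Lemma B.2 (Quadratic certificates).** Fix $\rho\ge1$ and $\eta\in(0,1)$. For every sufficiently large $N$ there is Λ such that each sub-Gaussian $X$ has an admissible family $(A_i)$ with the following property. Put $F_b(r)=\mathbb E[e^{\mathrm ib^\top X}e_N(r^\top X)]$. For every $b\in\mathbb R^n$ and $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le\rho^2$, there are $c\in\mathbb C$ with $|c|\le\Lambda$ and $S\succeq0$ with $\operatorname{tr}S\le1$ such that
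$$|\tilde{\mathbb E}F_b-c|\le\eta+\Lambda\,\tilde{\mathbb E}\operatorname{pen},\qquad \operatorname{pen}(r)=r^\top Sr+\sum_i\langle A_i,rr^\top-\Sigma\rangle^2,\tag{2}$$
for every pseudo-expectation of degree $2N$ on the ball of radius ρ.

*Proof.* **An identity.** Put $\bar y=2e^{K^2\rho^2/2}$, and let $(G_t)$ be a Brownian motion. Consider a martingale $dM_t=J_t\,dG_t$ on $[0,1]$ with $\|J_t\|\le K$ and $M_1\sim N(0,K^2I)$. Set $\Gamma_t=J_tJ_t^\top$. Let $Y$ be an adapted complex process with
$$dY_t=\tfrac12\langle\Gamma_t,\Sigma\rangle Y_t\,dt+Z_t^\top dG_t,\qquad|Y_t|\le\bar y,\qquad\mathbb E\!\int_0^1\!\|Z_t\|^2dt\le\bar y^2 .$$
Abbreviate $e_k=e_k(r^\top M_t)$. Itô's formula gives the polynomial identity
$$\begin{aligned}&\mathbb E[Y_1e_N(r^\top M_1)]-\mathbb E[Y_0e_N(r^\top M_0)]\\&\quad=\mathbb E\!\int_0^1\!\Big[\mathrm i\,e_{N-1}\,r^\top JZ-\tfrac12Ye_{N-2}\langle\Gamma,rr^\top-\Sigma\rangle+\tfrac12Y(e_N-e_{N-2})\langle\Gamma,\Sigma\rangle\Big]dt.\end{aligned}\tag{3}$$
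The stochastic integrals have mean zero because $Y$ is bounded, $Z$ is square integrable, and $\sup_t\|M_t\|$ has all moments.

For $k\le N$, the function $x\mapsto\tilde{\mathbb E}(r^\top x)^{2k}$ is convex, since its second directional derivatives are pseudo-expectations of squares. Jensen's inequality therefore gives
$$\mathbb E\tilde{\mathbb E}(r^\top M_t)^{2k}\le(K\rho)^{2k}(2k-1)!!.$$
Put $\beta_k=(2K^2\rho^2)^k/k!$. Then $\mathbb E\tilde{\mathbb E}[(r^\top M_t)^k/k!]^2\le\beta_k$. The even polynomial $|e_k(x)|^2-1$ has no terms of degree at most $k$, and its coefficient of $x^{2l}$ has modulus at most $4^l/(2l)!$. Thus $\mathbb E\tilde{\mathbb E}|e_k|^2\le1+\sum_{l>k/2}\beta_l$. For large $N$, this is at most 4 when $k\in\{N-2,N-1\}$.

Apply $\tilde{\mathbb E}$ to (3) and use Cauchy–Schwarz. The result has modulus at most
$$2\big(\tilde{\mathbb E}\,r^\top S_0r\big)^{1/2}+\bar y\Big(\tilde{\mathbb E}\,\mathbb E\!\int_0^1\!\langle\Gamma_t,rr^\top-\Sigma\rangle^2dt\Big)^{1/2}+\tfrac12\bar yK^2\rho^2\big(\beta_{N-1}^{1/2}+\beta_N^{1/2}\big).\tag{4}$$
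Here $S_0=\operatorname{Re}\mathbb E\int(JZ)(JZ)^*dt$ has trace at most $K^2\bar y^2$. Take $N$ large enough that the last term is at most $\eta/8$.

**Discretization.** Let χ be an independent random sign. Put $X'=\chi X$ and $y=(1+\chi)e^{\mathrm ib^\top X}$. Then $X'$ is centered and sub-Gaussian, $|y|\le2$, and $F_b(r)=\mathbb E[y\,e_N(r^\top X')]$.

Conditional expectations $X''$ of $X'$ on suitable increasing finite σ-fields converge to $X'$ in $L^N$. By (1), we can choose one, independently of $b$, such that replacing $X'$ by $X''$ changes $\tilde{\mathbb E}F_b$ by at most $\eta/4$.

**From $X''$ to a Gaussian.** With the maps of Lemma B.1, let
$$M_t=\mathbb E[\psi_{X''}(G_1)\mid X'',G_t],\qquad Y_t=\mathbb E[y\mid X'']\exp\Big(\tfrac12\int_0^t\langle\Gamma_{t'},\Sigma\rangle dt'\Big).$$
The matrix $J_t$ is the Jacobian of a Gaussian smoothing of $\psi_{X''}$, so $\|J_t\|\le K$. The hypotheses of (3) hold with $Z=0$ and $M_0=X''$. Thus (4) compares the discretized $F_b$ with $\mathbb E[\tilde y(KG)e_N(Kr^\top G)]$, where $\tilde y(x)=\mathbb E[Y_1\mid M_1=x]$ is bounded by $\bar y$.

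**From a Gaussian to a constant.** Now take
$$M_t=KG_t,\qquad Y_t=e^{-(1-t)K^2\operatorname{tr}\Sigma/2}\,\mathbb E[\tilde y(KG_1)\mid G_t].$$
The hypotheses of (3) hold by martingale representation and the Itô isometry. Since $M_0=0$, (4) compares the same Gaussian expression with the constant $c=Y_0$.

**Conclusion.** With Γ from the first application, diagonalize the quadratic form
$$\frac1{2K^4}\Big(\mathbb E\!\int_0^1\!\langle\Gamma_t,\Delta\rangle^2dt+\langle K^2I,\Delta\rangle^2\Big)=\sum_i\langle A_i,\Delta\rangle^2$$
on symmetric matrices Δ. The matrix $\sum_iA_i^2$ is a linear function of the form, and equals $(\mathbb E\int\Gamma_t^2dt+K^4I)/(2K^4)\preceq I$. This family does not depend on $b$ or Σ.

Let $S=S_0/(K^2\bar y^2)$, with $S_0$ from the second application. By the AM–GM inequality, each of the four square-root terms is at most $\eta/8+O(1)\,\tilde{\mathbb E}\operatorname{pen}$. Adding the errors proves (2). ∎

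A *query* now means any pair $(\mathbf b,\Sigma)$, where $\mathbf b\in\mathbb R^{q\times n}$ has rows in the unit ball and Σ is a covariance on $\mathbb R^{q\times n}$. Given a subspace $V\subset\mathbb R^n$ and a family $(A_i)$, define the *misfit* of $\mathbf r\in\mathbb R^{q\times n}$ by
$$\operatorname{mis}(\mathbf r)^2=\|\mathbf rP_V\|_F^2+\sum_i\big\|\mathbf rA_i\mathbf r^\top-\mathbb E\,\boldsymbol\xi A_i\boldsymbol\xi^\top\big\|_F^2,\qquad\boldsymbol\xi\sim N(0,\Sigma).$$

**Lemma B.3 (Comparison).** For all $q$ and δ there are $\gamma\in(0,\frac12]$ and $\kappa_0$ with the following property. Given samples of a sub-Gaussian $X$ and a list of queries with $\operatorname{tr}\Sigma\le2q$, one can compute in polynomial time:

- one admissible family $(A_i)$ that contains $I/\sqrt2$;
- for each query, a subspace $V$ of dimension at most $\kappa_0$.

With probability at least 1/2, the following holds for every query. If $\operatorname{mis}(\mathbf r),\operatorname{mis}(\mathbf r')\le\gamma$ and the rows of $\mathbf b+\mathbf r$ lie in the unit ball, then
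$$\mathcal W_1\big((\mathbf b+\mathbf r)X,\ \Pi(\mathbf b+\mathbf r')X\big)\le\delta,$$
where Π acts on each row.

*Proof.* Since the family contains $I/\sqrt2$, misfit at most γ implies
$$\big|\|\mathbf r\|_F^2-\operatorname{tr}\Sigma\big|\le\gamma\sqrt{2q}.\tag{5}$$
Hence $\|\mathbf r\|_F^2\le4q$, and $(\mathbf b+\mathbf r)X$ has second moment at most $36q$.

Laws on $\mathbb R^q$ with this moment bound form a $\mathcal W_1$-compact set, on which characteristic functions are continuous and separate points. So there are a finite set $\mathcal T\subset\mathbb R^q$ and $\eta\in(0,1)$ such that agreement of characteristic functions within $20\eta$ on $\mathcal T$ implies $\mathcal W_1\le\delta/2$.

Let $\rho=2\sqrt q\,\max(1,\max_{\mathcal T}\|\theta\|)$. Take $N$ and Λ from Lemma B.2, with $N$ also large enough that $\mathbb E|r^\top X|^{N+1}/(N+1)!\le\eta$ for $\|r\|\le\rho$. Each query and each $\theta\in\mathcal T$ give an instance of that lemma, with $b=\mathbf b^\top\theta$ and covariance $\operatorname{Cov}(\boldsymbol\xi^\top\theta)$.

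Estimate each $F_b$ by its sample average $\hat F_b$. We have $\mathbb E\|X\|^{2k}=O(n^k)$ for $k\le N$. By (1) and Chebyshev's inequality, polynomially many samples ensure, with probability at least 1/2, that $|\tilde{\mathbb E}(\hat F_b-F_b)|\le\eta$ for all instances and all $\tilde{\mathbb E}$.

Now minimize
$$\max_{\text{instances}}\ \max_{\upsilon\in\{\pm1,\pm\mathrm i\}}\ \max_{\tilde{\mathbb E}}\ \tilde{\mathbb E}\big[\operatorname{Re}\upsilon(\hat F_b-c)-\Lambda\operatorname{pen}\big].$$
The variables are the pairs $(c,S)$ and one positive semidefinite form $\sum_i\langle A_i,\cdot\rangle^2$, subject to the bounds in Lemma B.2. This is a bounded convex program of polynomial dimension. The innermost maximum is a bounded semidefinite program, and the uniform measure on the ball is strictly feasible for it. The optimum is at most $2\eta$, so the ellipsoid method finds a solution of value at most $3\eta$. Evaluating at points gives
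$$|\mathbb Ee^{\mathrm i(b+r)^\top X}-c|\le9\eta+2\Lambda\operatorname{pen}(r)\qquad(\|r\|\le\rho).$$

Return the family $\{I/\sqrt2\}\cup\{A_i/\sqrt2\}$. For each query, let $V$ be spanned by the rows of $\mathbf b$ and the eigenvectors of its matrices $S$ with eigenvalue at least γ. Then $\dim V\le q+|\mathcal T|/\gamma$.

Misfit at most γ implies $\operatorname{pen}(\mathbf r^\top\theta)=O(\gamma)$, with a constant independent of γ. For small γ, the characteristic functions of $(\mathbf b+\mathbf r)X$ and $(\mathbf b+\mathbf r')X$ therefore agree within $20\eta$ on $\mathcal T$. Their laws are then within $\delta/2$.

Finally, the rows satisfy $|b_k^\top r_k|,|b_k^\top r'_k|\le\gamma$ and $|\|r_k\|^2-\|r_k'\|^2|\le3\gamma$. Thus $\|b_k+r_k'\|^2\le1+7\gamma$. Applying Π changes the law by $O(\gamma)$, which is at most $\delta/2$ for small γ. ∎

### B.2 Analysis of the Search

For $\|z\|\le1$, define $\Phi_z(\Theta)=\log(1+\operatorname{tr}e^\Theta)-z^\top\Theta z$. This is nonnegative because $z^\top\Theta z\le\max(0,\lambda_{\max}(\Theta))$. We will also use the elementary fact that
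$$0\le Y\le2,\quad\mathbb EY\ge2x\quad\Longrightarrow\quad\mathbb P(Y\ge x)\ge x/2.\tag{6}$$

**Lemma B.4.** Let $\Delta=zz^\top-\Sigma(\Theta)$ and $0<\tau\le1$.

1. If $\|T\|\le1$ and $\langle T,\Delta\rangle\ge2\tau$, then $\Phi_z(\Theta+\tau T)\le\Phi_z(\Theta)-\tau^2$.
2. For an admissible family, put $\|\Delta\|_A=(\sum_i\langle A_i,\Delta\rangle^2)^{1/2}$. Then $\|\Delta\|_A\le2$. The random test $T$ has a symmetric law and satisfies
$$\mathbb E|\langle T,\Delta\rangle|\ge\tfrac{\zeta^2}8\Big(\tfrac34\|\Delta\|_A-\tfrac{\zeta^2}4\Big).$$

*Proof.* By the Golden–Thompson inequality and $e^{\tau T}\preceq I+\tau T+\tau^2I$, the potential changes by at most $\tau^2-\tau\langle T,\Delta\rangle$. This proves part 1.

For part 2, admissibility gives $\|\sum_ic_iA_i\|\le\|c\|$, and Δ has trace norm at most 2. Hence $\|\Delta\|_A\le2$. Let $T_0$ be the test before clipping. Then $\mathbb E|\langle T_0,\Delta\rangle|=\frac{\zeta^2}8\sqrt{2/\pi}\,\|\Delta\|_A$. Since $|\operatorname{clip}(x)-x|\le x^2$, clipping loses at most $\mathbb E\langle T_0^2,zz^\top+\Sigma(\Theta)\rangle\le2(\zeta^2/8)^2$. ∎

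**Lemma B.5 (Search).** Fix $d_0$ and $\delta,p_0\in(0,1)$. Let the $m\ge2$ cells be sub-Gaussian, let $\nu^*$ be finitely supported, and put $U^*=U_{\nu^*}$. Suppose that on each submission $\hat U$, with conditional probability at least $p_0$, the referee either accepts or names a cell with
$$\mathcal W_1(\hat U(X_j),U^*(X_j))>7\delta.$$
Then Algorithm 1 uses $(nm)^{O(1)}$ operations and submissions, and is accepted with probability at least 0.9.

*Proof.* Round the output weights of $\nu^*$ to $\mathcal A$. This changes $U^*$ by at most δ in each $L^2(X_j)$, so the referee's guarantee holds with $6\delta$.

Choose the constants in the following order:

- $q=\lceil16/\delta^2\rceil$, and $\gamma,\kappa_0$ from Lemma B.3;
- ω sufficiently small, with $1/\omega$ an integer, and $H=\omega^{-1/\omega}$;
- $\zeta\le1/(4H)$ sufficiently small, and $\tau=\zeta^4/512$.

An *atom* is a pair $(a,w)\sim\nu^*$. We first analyze one run.

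**Step 1: decomposing the atoms.** Let $b$ be a nearest point of $\mathcal B$ to $w$, and put $r=w-b$. Since $0\in\mathcal B$, we have $\|r\|\le1$. By the pigeonhole principle, for some $1\le k\le1/\omega$ the eigenvalues of $\mathbb Err^\top$ in $[\omega^{k+1},\omega^k)$ sum to at most ω. Let $P$ project onto the eigenvectors with eigenvalue at least $\omega^k$. Its rank is at most $\omega^{-k}\le H$.

Let $u\in\mathbb R^{H\times n}$ have these eigenvectors divided by $\sqrt H$ as rows, padded with zeros. Then $\|u\|_F\le1$. Round the coordinates of $Hur$ toward zero to obtain $\alpha\in\mathcal Z$, and write
$$r=u^\top\alpha+z,\qquad\|u^\top\alpha\|\le1,\quad\|z\|\le1.$$

The vector $z$ is a sum of three parts. The rounding error has norm at most $\sqrt\omega$. The component in the chosen spectral band has mean square at most ω. The remaining component has second-moment matrix at most $\omega^{k+1}I$. For any admissible family, $\omega^{k+1}\sum_i\operatorname{tr}(PA_i^2)\le\omega$. The triangle inequality thus gives
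$$\|\mathbb Ezz^\top\|\le9\omega,\qquad\sum_i\mathbb E\|PA_iz\|^2\le9\omega.\tag{7}$$

**Step 2: the potential.** Initially assign each atom the type $t$ that carries its $(a,b,\alpha)$. After a split, assign it the copy that minimizes $\Phi_z$. Let $\pi^*$ be the law of the assigned type. Regarding $u$ as a vector, put
$$\Psi=\Phi_u(\Theta_0)+\mathbb E\,\Phi_z(\Theta_t)+\frac{\tau^3}4\,\mathbb E\log\frac1{\pi(t)}\ \ge0 .$$
Initially $\Psi=O(\log(n|\mathcal B|))$.

Suppose we split along tests of norm at most 1 with
$$\mathbb E|\langle T_t,zz^\top-\Sigma_t\rangle|\ge4\tau.\tag{8}$$
By (6) and Lemma B.4, a fraction at least τ of the atoms lower their potential by at least $\tau^2$, and none raises it. The last term of Ψ rises by $\tau^3(\log3)/4$. So Ψ falls by at least $\tau^3/2$.

Say that the run has made *progress* if $\mathbb E\max_V\|P_Vr\|^2>\zeta^2$, where $V$ ranges over the recorded subspaces. We have $u^\top u\preceq\mathbb Err^\top$ and $\|\alpha\|\le\sqrt H$. In the absence of progress, therefore,
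$$\max_V\|uP_V\|_F^2\le\zeta^2,\qquad\mathbb E\max_V\|P_Vz\|^2\le4H\zeta^2\le\zeta.\tag{9}$$

Call a round *successful* if it ends with acceptance, progress, or a fall in Ψ of at least $\tau^5/2$. We show that each round is successful with conditional probability at least $p_0\tau/20$. We may assume that there is no progress after line 1.

**Step 3: large eigenvalues.** If $\langle P_0,\Sigma_0\rangle>2\zeta$, then (9) and Lemma B.4 show that move (a) succeeds. If $\mathbb E\langle P_t,\Sigma_t\rangle>2\zeta$, then (9) gives (8) for move (b). We may therefore assume that neither holds. In particular,
$$\langle P_0,\Sigma_0\rangle\le2\zeta,\qquad\|\Sigma_0\|\le2\zeta,\qquad\mathbb E\|\Sigma_t\|\le3\zeta.\tag{10}$$

**Step 4: concentration in all cells.** Let $U_{\pi,\xi_0}$ be the mean of $\hat U$ given $\xi_0$. Define $U_{\pi^*,\xi_0}$ in the same way, with types drawn from $\pi^*$.

Each neuron has $L^2(X_j)$ norm at most 2. Hence $\|\hat U-U_{\pi,\xi_0}\|_{L^2(X_j)}$ has mean at most $2/\sqrt D$ and bounded differences $4/D$. By McDiarmid's inequality, it is at most δ for all $j$ with probability at least 3/4.

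The function
$$\phi_j(\xi_0)=\mathcal W_1\big(U_{\pi^*,\xi_0}(X_j),U^*(X_j)\big)$$
is $2\sqrt H$-Lipschitz. By (10), $\mathbb E\|P_0\xi_0\|^2\le2\zeta$. The remaining part $(I-P_0)\xi_0$ has covariance at most $\lambda I$. By Gaussian concentration, $\phi_j((I-P_0)\xi_0)$ exceeds its mean by $\delta/3$ with probability at most $(2m)^{-\delta^2/(72H\zeta)}$. Apply a union bound to these events and Markov's inequality to $\|P_0\xi_0\|$. For small ζ, we obtain $\phi_j(\xi_0)\le\mathbb E\phi_j+\delta$ for all $j$, with probability at least 3/4.

Consequently, with probability at least $p_0/2$, the referee accepts or names a cell satisfying one of
$$\text{(I)}\ \ \|U_{\pi,\xi_0}-U_{\pi^*,\xi_0}\|_{L^1(X_j)}>\delta,\qquad\text{(II)}\ \ \mathbb E\phi_j>3\delta .$$

**Step 5: case (I).** In move (c), put $Y=\mathbb E_{\pi^*}g-\mathbb E_\pi g$. Its law is symmetric and $|Y|\le2$. Jensen's inequality and $|\operatorname{clip}(x)-x|\le x^2$ give, for small ζ,
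$$\mathbb E|Y|\ge\zeta\delta/d_0-8\zeta^2\ge8\tau .$$
By (6), $Y\ge4\tau$ with probability at least τ. In that event, $\mathbb E\log(1/\pi(t))$ changes by
$$\log\mathbb E_\pi e^{\tau g}-\tau\mathbb E_{\pi^*}g\le\tau^2-\tau Y\le-3\tau^2,$$
and the round succeeds.

**Step 6: case (II).** With probability at least 1/2, line 3 meets the guarantee of Lemma B.3. Assume that it does and that there is still no progress. In this step, $\xi_0$ denotes a fresh draw. Put
$$\epsilon_0^2=\sum_i\|uA_iu^\top-\mathbb E\,\xi_0A_i\xi_0^\top\|_F^2,\qquad\epsilon_1^2=\mathbb E\|zz^\top-\Sigma_t\|_A^2 .$$
We claim that $\max(\epsilon_0,\epsilon_1)>\zeta$. Suppose otherwise.

Draw $q$ independent atoms. Let $\mathbf r$ have their residuals as rows, and let $(\mathbf b,\Sigma)$ be the query of their types. Let $\boldsymbol\xi$ have rows $\xi_0^\top\alpha_k+\xi_k$, so that $\boldsymbol\xi\sim N(0,\Sigma)$. If this query was not submitted, define misfit using $V=\{0\}$.

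The $(k,l)$ entry of $\mathbf rA_i\mathbf r^\top-\mathbb E\boldsymbol\xi A_i\boldsymbol\xi^\top$ is
$$\alpha_k^\top(uA_iu^\top-\mathbb E\xi_0A_i\xi_0^\top)\alpha_l+\alpha_k^\top uA_iz_l+\alpha_l^\top uA_iz_k+\big(z_k^\top A_iz_l-\mathbb 1_{k=l}\langle A_i,\Sigma_{t_k}\rangle\big).$$
Square each term, sum over $i$, and take expectations.

- The first term contributes at most $H^2\zeta^2$.
- Each middle term contributes at most $9\omega$, by (7) and $|\alpha_k^\top uA_iz_l|\le\|PA_iz_l\|$.
- The last term contributes at most $\zeta^2$ if $k=l$. If $k\ne l$, independence and (7) bound its contribution by $9\omega$.

Since also $\mathbb E\|\mathbf rP_V\|_F^2\le q\zeta^2$, we obtain $\mathbb E\operatorname{mis}(\mathbf r)^2=O(q^2\omega+q^2H^2\zeta^2)$, with an absolute constant.

Given the types, the variance formula for Gaussian quadratic forms yields
$$\mathbb E\operatorname{mis}(\boldsymbol\xi)^2\le(q\kappa_0+2q^2\operatorname{tr}\Sigma)\,\|\Sigma\|.$$
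Here $\operatorname{tr}\Sigma\le q(H+1)$ and $\|\Sigma\|\le qH\|\Sigma_0\|+\sum_k\|\Sigma_{t_k}\|$. By (10), the average over types is $O_{q,H,\kappa_0}(\zeta)$.

Choosing first ω and then ζ small, Markov's inequality shows that both misfits are at most γ with probability at least $1-\delta/4$. On this event, (5) and $\|\mathbf r\|_F^2\le q$ give $\operatorname{tr}\Sigma\le2q$. So the query was submitted, and Lemma B.3 applies.

Let $U_q$ be the average of the $q$ atoms' neurons. Let $U'_q$ use the same output weights and the rows of $\Pi(\mathbf b+\boldsymbol\xi)$. Their laws under $X_j$ are within δ on the above event, and always within 4. In expected $L^2(X_j)$ norm, $U_q$ is within $2/\sqrt q\le\delta/2$ of $U^*$, and $U_q'$ is within $\delta/2$ of $U_{\pi^*,\xi_0}$. Hence $\mathbb E\phi_j\le3\delta$. This contradicts (II) and proves the claim.

If $\epsilon_0>\zeta$, the shared state has discrepancy $\epsilon_0/H\ge\zeta^2/2$ for the family in move (d). If $\epsilon_1>\zeta$, then $\mathbb E\|zz^\top-\Sigma_t\|_A\ge\zeta^2/2$. In either case, Lemma B.4 shows that the corresponding random test has mean absolute correlation at least $\zeta^4/64=8\tau$. By (6), using symmetry for (d) and (8) for (e), that move succeeds with probability at least τ.

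Each move is chosen with probability 1/5. This proves the bound $p_0\tau/20$ claimed in Step 2.

**Step 7: phases.** Since $\Psi\ge0$, a sequence of $O(\log(n|\mathcal B|))$ successful rounds must reach acceptance or progress. A run therefore reaches one of them with probability at least $(n|\mathcal B|)^{-O(1)}$. Polynomially many runs make the failure probability of a phase smaller than any prescribed constant.

For every recorded $V$, the enlarged offset set $\mathcal B'$ satisfies
$$\operatorname{dist}(w,\mathcal B')^2\le\|r\|^2-\|P_Vr\|^2+\zeta^2/4.$$
Progress thus lowers $\mathbb E\operatorname{dist}(w,\mathcal B)^2\in[0,1]$ by at least $3\zeta^2/4$. This cannot happen in all $\lceil2/\zeta^2\rceil$ phases, so some proposal is accepted with probability at least 0.9.

The number of types at most triples in a round, so it remains $(n|\mathcal B|)^{O(1)}$. Recorded subspaces have dimension at most $\max(\kappa_0,H/\lambda)=O(\log m)$, so their nets have size $m^{O(1)}$. The cost of a phase and the size of $\mathcal B'$ are therefore $(nm|\mathcal B|)^{O(1)}$. There are constantly many phases, so the total cost is polynomial. ∎

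### B.3 Deep Networks

**Lemma B.6 (Compression).** For each $\epsilon>0$ there is $\kappa_1=\kappa_1(L,B,C,\epsilon)$ with the following property. For every $f$ as in Definition 2.1 and all prototypes μ, there are an orthogonal map $O$ and a network $f'$ in the same class such that:

- $\|Of-f'\|_{L^2(X)}\le\epsilon$ for every sub-Gaussian $X$;
- $f'$ uses only the first $\min(p_l,\kappa_1)$ units of each layer $l\ge2$;
- each $O\mu_c$ is supported on the first $\min(d,\kappa_1)$ coordinates.

*Proof.* By homogeneity, write $f$ as $B$ times a network with all $\|W_l\|_F\le1$. Every hidden vector has $L^2(X)$ norm at most 2. Perturbing $W_2,\dots,W_L$ by at most $\beta\le1$ in operator norm therefore changes $f$ by $O_{L,B}(\beta)$.

Truncate these matrices to their top $N$ singular values, at operator-norm cost $N^{-1/2}$. Factor them as $W_l=O_lQ_l$, where $O_l$ has at most $N$ orthonormal columns and $\|Q_l\|_F\le1$.

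For $2\le l<L$, describe unit $i$ of layer $l$ by $(o_i,a_i)$, the $i$th row of $O_l$ and the $i$th column of $Q_{l+1}$. These vectors have dimension at most $2N$, and their squared norms sum to at most $N+1$. Round their directions to a β-net, keeping their lengths. Each $W_l$ changes by $O(\beta\sqrt N)$ in Frobenius norm.

Merge all units $t_i(o,a)$ with a common direction into the single unit $(\sum_it_i^2)^{1/2}(o,a)$. This preserves the network function, $O_l^\top O_l$ and $Q_{l+1}Q_{l+1}^\top$, and hence every $\|W_l\|_F$. The widths of layers $2,\dots,L-1$ are now bounded by the size of the net. Rescale each matrix by $1-O(\beta\sqrt N)$ to restore the norm bound. Choose $N$ large and then β small.

Finally, the range of $W_L$ and the prototypes span at most $N+C$ dimensions. Let $O$ map this span into the first coordinates. ∎

**Proof of Theorem 5.1.** Suppose $(h^*,\mu^*)$ meets the specification. All four criteria are invariant under a common orthogonal map of features and prototypes. Apply Lemma B.6 with a small multiple of ε. Then round $W_3,\dots,W_L$ and the prototypes to fine nets of their unit balls and spheres.

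This yields a list of constantly many pairs $(g,\mu)$, independent of the data. Each $g$ is a $B$-Lipschitz network on $\mathbb R^{d_0}$, where $d_0=\min(p_2,\kappa_1)$. For $L=2$, it is multiplication by $B$. After the orthogonal map, one pair on the list satisfies
$$\|h^*-\Pi\circ g\circ U^*\|_{L^2(X_j)}\le\varepsilon/20\ \text{ for all }j,\qquad\max_c\|\mu_c-\mu^*_c\|\le\varepsilon/20,$$
where $U^*(x)=W_2\sigma(W_1x)$ and $\|W_1\|_F,\|W_2\|_F\le1$.

The columns $a_k$ of $W_2$ and rows $w_k$ of $W_1$ satisfy $\sum_k\|a_k\|\|w_k\|\le1$. Thus $U^*=U_{\nu^*}$ for a finitely supported $\nu^*$. Conversely, a submission $\hat U$ is realized by rows $w_k/\sqrt D$ and columns $a_k/\sqrt D$. So $\Pi\circ g\circ\hat U\in\mathcal H$ whenever $p_1\ge D$.

For each pair on the list, run Algorithm 1 with $\delta=\varepsilon/(50B)$, $p_0=1/(2C^2)$, and the following referee. Using fresh samples, it estimates the law of $h=\Pi\circ g\circ\hat U$ in every cell to $\mathcal W_1$ accuracy $\varepsilon/20$. These laws lie in a ball of constant dimension. Polynomially many samples therefore make all estimates in the whole execution accurate with probability at least 0.99, and distances between empirical laws are linear programs.

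The referee accepts if the empirical laws meet the specification up to $\varepsilon/2$. Each criterion is 2-Lipschitz in the cell laws, so an accepted network meets the specification up to ε.

Otherwise, the referee chooses a violated constraint and lists the cells that attain its maxima or minima. There are two for $\mathcal V$, at most $C(C-1)$ for $\mathcal I$, $C$ for $\mathcal R$, and one for $\mathcal N$. It names one of these uniformly at random.

Consider the correct pair $(g,\mu)$. If every listed empirical law were within $\varepsilon/4$ of the law of $h^*$, then $(h^*,\mu^*)$ would violate the same constraint. Some listed cell therefore satisfies
$$\mathcal W_1(\hat U(X_j),U^*(X_j))>\frac{\varepsilon/4-\varepsilon/10}{B}>7\delta .$$
Lemma B.5 applies and gives acceptance with probability at least 0.9.

If no pair leads to acceptance, declare the specification infeasible. The answer is correct with probability at least 0.89. Since $m=EC$ and $D=O(\log E)$, the bounds on time and width follow. ∎

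### B.4 Extension: Risk on Unseen Domains

**Proof of Corollary 5.2.** Use the targets $V_0=v$, $I_0=\delta_0+\varepsilon$ and $N_0=1$, and try each $R_0$ on a grid of mesh ε. Use enough samples that all referee estimates across the grid are accurate with probability at least 0.99. Keep the output for the smallest successful $R_0$.

With probability at least 0.89, its training risk is at most $\mathcal R(h^*,\mu^*)+2\varepsilon$, its separation is at least $\delta_0$, and its variation is at most $v+\varepsilon$. Learnability gives $\mathcal V(h,\mathcal E_{\rm all})\le s(v+\varepsilon)$. The loss is 1-Lipschitz in the embedding, so the risks of any two domains differ by at most this amount. ∎

## C Theoretical Insights on Width

We use randomized Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) in its bounded-occurrence form. This form follows from the version with linearly many clauses by the reduction of Papadimitriou & Yannakakis (1991).

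> There are constants $c_0,c_0'>0$ and Δ such that no randomized algorithm running in time $2^{c_0'M}$ can do the following. Given a 3-CNF formula with $M$ clauses, each variable occurring at most Δ times, distinguish satisfiability from the case where every assignment violates at least $c_0M$ clauses.

**Lemma C.1.** Let $\|w\|\le1$ and $Z=\sum_iw_i\chi_i$, with independent random signs $\chi_i$. If $\mathbb E|Z|=1-\theta$, then $\max_iw_i^2\ge1-O(\sqrt\theta)$.

*Proof.* We have $\mathbb E(|Z|-1)^2\le2\theta$. Since $Z$ has a bounded sixth moment, Cauchy–Schwarz gives $\mathbb E(Z^2-1)^2=O(\sqrt\theta)$. On the other hand,
$$\operatorname{Var}(Z^2)=2\Big(\|w\|^4-\sum_iw_i^4\Big)\ge2\|w\|^2\big(\|w\|^2-\max_iw_i^2\big).$$
The claim follows from $\|w\|\ge1-\theta$. ∎

**Proof of Theorem 5.3.**

**Construction.** Let $p_1=k+1$. Divide the clauses into $k$ groups of size at most $2M/k$. A *label* is a group together with an assignment to its variables that satisfies its clauses. If some group has no label, the formula is unsatisfiable, so assume that each has one. The input has one coordinate per label and an extra coordinate $x_0$. Thus $n\le1+k2^{6M/k}$.

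Join two groups by one edge for each variable they share. This multigraph has degree at most $6\Delta M/k$. Greedy edge coloring partitions it into at most $12\Delta M/k$ matchings. Define sets $S$ of labels, with budgets $b_S\in[0,1]$, as follows.

- For each $I\subset[k]$, take all labels of the groups in $I$, with $b_S=|I|/k$.
- For each matching $\mathcal M$ and each choice of one bit per edge, form a set with $b_S=|\mathcal M|/k$. For every edge, it contains the labels of the first endpoint that give the edge's variable that bit, and the labels of the second endpoint that give it the opposite bit.

Each set is a domain, so $E\le2^k+(12\Delta M/k)2^{k/2}$. In every domain, class $+$ has input $X^+$, with independent signs on the label coordinates and $x_0=0$. In domain $S$, class $-$ has input $X_S^-$, with independent signs on $S$, zeros on the other labels, and $x_0=(1+b_S)/2$.

All cells are sub-Gaussian by Hoeffding's inequality, since giving $x_0$ a random sign does not change the law of $|v^\top X|$. Use the zero loss and the targets $V_0=N_0=\varepsilon$, $I_0=2-\varepsilon$ and $R_0=0$.

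**Completeness.** A satisfying assignment selects one label from each group, and exactly $kb_S$ selected labels lie in each $S$. The network
$$f(x)=\frac2k\sum_{\text{selected }i}\sigma(x_i)-2\sigma(x_0)$$
has width $k+1$ and can be realized with norm product 4. On class $\pm$, it has mean $\pm1$ and variance at most $1/k$. It therefore meets the specification when $k\ge4/\varepsilon^2$.

**Soundness.** Suppose $h=\Pi\circ f$ has $\mathcal I(h)\ge2-2\varepsilon$. Below, $o(1)$ tends to zero with ε, uniformly in the instance. Write $f(x)=\sum_la_l\sigma(w_l^\top x)$, with unit vectors $w_l$ and $\sum_l|a_l|\le4$.

For $a,b\in[-1,1]$ we have $|a-b|\le1-ab$. The independent coupling thus gives $\mathbb Eh(X^+)\,\mathbb Eh(X_S^-)\le-1+2\varepsilon$ for every $S$. After a global change of sign, $\mathbb Eh(X^+)\ge1-2\varepsilon$ and $\mathbb Eh(X_S^-)\le-1+2\varepsilon$. Since $f$ has $L^2$ norm at most 8 in every cell, Cauchy–Schwarz gives
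$$\mathbb Ef(X^+)\ge1-o(1),\qquad\mathbb Ef(X_S^-)\le-1+o(1).\tag{11}$$

The first inequality, and the second with $S=\emptyset$, imply
$$\sum_{a_l>0}a_l\,\mathbb E|w_l^\top X^+|\ge2-o(1),\qquad\sum_{a_l<0}|a_l|\,\sigma(w_{l,0})\ge2-o(1).$$
The factors multiplying $|a_l|$ are at most 1, and the total weight is at most 4. So each sign has total weight $2\pm o(1)$, and these factors have weighted average $1-o(1)$.

By Lemma C.1 and Jensen's inequality, there are vectors $\bar w_l$ with $\sum_l|a_l|\|w_l-\bar w_l\|=o(1)$. Here $\bar w_l$ is a signed label coordinate if $a_l>0$, and is the coordinate vector of $x_0$ if $a_l<0$.

The normalized positive weights define a distribution π on labels. It has at most $k$ support points, since at least one unit is negative. We have $\mathbb Ef(X_S^-)=\pi(S)-1-b_S+o(1)$, so (11) gives
$$\pi(S)\le b_S+o(1)\qquad\text{for every }S.\tag{12}$$

For sets of the first kind, (12) says that the group masses are within $o(1)$ of uniform in total variation. Only an $o(1)$ fraction of the groups therefore contain no support point. Since there are at most $k$ support points, only an $o(1)$ fraction contain more than one. Hence π is within $o(1)$ of the uniform distribution $\pi'$ on a selection of one label per group.

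Suppose every assignment violates $c_0M$ clauses. Then the selected labels disagree on at least $c_0M/\Delta$ edges. Some matching contains at least $c_1k$ of these, where $c_1=c_0/(12\Delta^2)$. Choose its bits so that both selected endpoints of each disagreeing edge lie in $S$. Every other edge contributes exactly one endpoint. Then $\pi'(S)\ge b_S+c_1$, which contradicts (12) for a sufficiently small constant $\varepsilon=\varepsilon_0$.

**Running time.** A solver for invariant training therefore distinguishes the two kinds of formula. For a large constant $k$, we have $nE=2^{O(M/k)}$ as $M\to\infty$. For $k=\lceil\sqrt M\rceil$ and large $M$, we have $E\le2^{k+1}$. In that case, duplicate domains until $E=2^{k+1}$, so that $p_1=\log_2E$ and again $nE=2^{O(M/k)}$.

In both cases, the reduction takes time $2^{O(M/k)}$, and a solver running in time $(nE)^{cp_1}$ takes time $2^{O(cM)}$. For small $c$ and large $k$, this contradicts Gap-ETH. ∎
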